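# Convex approximation by polynomials and splines in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uniform approximation, on a ball, of convex functions of $d\ge2$ variables and Hölder smoothness $r$. The approximants are convex polynomials of degree $n$ or convex tensor product splines of mesh size $1/n$. Without the shape constraint the error is of order $n^{-r}$, and in one variable convexity is known to cost nothing. We show that in several variables the exponent $r$ survives exactly when $r\le2$, or $d=2$ and $r\le4$. In these cases, functions that are convex and of smoothness $r$ on a neighborhood of the ball are approximated with error $O(n^{-r+\epsilon})$ for every $\epsilon>0$, with a spline degree depending on $\epsilon$. In all other cases the worst-case error exceeds $n^{-r}$ by a power of $n$, for polynomials and for splines of every fixed degree at least three. For $r\ge13$ the best exponent lies between $r-2$ and $r-2+6/r$. Thus convexity asymptotically costs two derivatives, already in the plane.

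**Keywords:** shape constraints, conic sieves, convex polynomials, splines, Jackson's theorem, Legendre transform

## 1 Introduction

We study how well a smooth convex function of several variables can be approximated from the finite dimensional cones used in shape constrained estimation.

Papp and Alizadeh (2012) estimate a function under shape constraints by optimizing over a *conic sieve*, a sequence of finite dimensional cones of functions with the required shape. In one variable, monotonicity and convexity are sign conditions on derivatives, so they treat nonnegativity as the one constraint that needs to be understood. They argue for using all splines of the required shape rather than a polyhedral subset, and they leave the multivariate case for further study.

The case for such a sieve rests on the constraint not spoiling the approximation power of the underlying space. For nonnegativity this holds in every dimension, since an approximant with error $\epsilon$ is repaired by adding the constant $\epsilon$. The corresponding repair for convexity adds a multiple of $|z|^2$ proportional to the error in the *Hessian*. It turns the order $n^{-r}$ into $n^{-r+2}$. In one variable this loss is known to be avoidable. We determine the dimensions and smoothness classes in which it is avoidable, up to a factor $n^{\epsilon}$, and we show that for large $r$ the crude repair is nearly optimal.

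Section 2 defines the sieves and states the results. Section 3 treats the positive result in the plane. Section 4 describes the functions that cannot be approximated well. The longer proofs are in the appendices.

### 1.1 Earlier work and the present contribution

The univariate theory is surveyed by Kopotun et al. (2011). Monotone and convex functions of smoothness $r$ can be approximated at order $n^{-r}$ with their shape preserved; see also DeVore (1977) and Beatson (1981). De Boor and Daniel (1974) showed that order can be lost when the full cone of nonnegative splines is replaced by the cone with nonnegative B-spline coefficients.

Much less is known in several variables. Shvedov (1982) and Konovalov et al. (2010) obtained first-order estimates for convex polynomial approximation, and Bondarenko et al. (2026) study this problem on the unit ball. Choné and Le Meur (2001) found that convex piecewise linear functions on regular meshes need not be dense, while Wachsmuth (2017) obtained convergence with elements of higher degree. DeVore et al. (2026) study constrained approximation when the linear space may be chosen freely. To our knowledge, the exponent $r$ for convex polynomial approximation had been neither established nor refuted for any $r>2$ and $d\ge2$.

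**A complete classification.** The threshold is $r=4$ in the plane and $r=2$ in every higher dimension. The positive case $r\le2$ is elementary. The new statements are the positive result for $2<r\le4$ in the plane and the lower bounds.

**Obstructions for the full cone.** The lower bounds apply to all convex elements of the approximating space. Unlike the loss found by de Boor and Daniel, they cannot be removed by a better basis or a stronger certificate of the shape constraint.

**Borrowed tools.** The localization in Section 3 follows Fefferman and Phong (1978) and uses the inequality of Glaeser (1963). Gluing local approximants by a regularized maximum goes back to Richberg (1968). The quadrature in Appendix A is of the classical Lobatto type (Karlin and Studden, 1966).

## 2 Sieves of convex polynomials and splines

### 2.1 Definitions and main results

Write $r=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. Let $[f]_r$ be the largest $\alpha$-Hölder constant of the partial derivatives of order $k$. Let $\|f\|_r$ be the sum of $[f]_r$ and the $C^k$ norm. For integer $r$ this describes the space $W^r_\infty$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal F_{r,d}$ be the set of convex functions on $2\mathbb B$ with $\|f\|_r\le1$.

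We use two kinds of spaces:

- $\Pi_n$, the polynomials of total degree at most $n$;
- $\mathcal S_{n,q}$, the tensor product splines of degree $q\ge3$ and continuity $C^{q-1}$, with knots $n^{-1}\mathbb Z$ in each variable.

For such a space $V$, let $\mathcal K(V)$ be the cone of its elements that are convex on $\mathbb B$, and put
$$E_{r,d}(V)=\sup_{f\in\mathcal F_{r,d}}\ \inf_{g\in\mathcal K(V)}\ \max_{\mathbb B}|f-g| .$$
Throughout, $n$ is sufficiently large. Constants, including those implied by $\lesssim$, may depend on fixed parameters such as $r,d,q,\epsilon$, but not on $n$ or $f$.

**Theorem 1.** *Let $d\ge2$ and $r>0$.*

*(a) Suppose that $r\le2$, or that $d=2$ and $r\le4$. Then $E_{r,d}(\Pi_n)\lesssim n^{-r+\epsilon}$ for every $\epsilon>0$. The same holds for $\mathcal S_{n,q}$ when $q\ge q_0(r,\epsilon)$.*

*(b) In all other cases, for $V=\Pi_n$ and for $V=\mathcal S_{n,q}$ with any fixed $q\ge3$,*
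$$E_{r,d}(V)\gtrsim n^{-r+\lambda},\qquad 
\lambda=\begin{cases}\min\{1,(r-4)/7\},& d=2,\ r>4,\\ \min\{1,(r-2)/4\},& d\ge3,\ r>2.\end{cases}$$

**Theorem 2.** *Let $d\ge2$ and $r\ge13$. For $V=\Pi_n$, and for $V=\mathcal S_{n,q}$ with $q\ge r$,*
$$n^{-r+2-6/r}\lesssim E_{r,d}(V)\lesssim n^{-r+2}.$$
*The lower bound holds for every fixed $q\ge3$.*

The lower bounds limit the worst-case uniform error of every estimator with values in $\mathcal K(V)$, whatever the sample size, loss function or penalty. For example, if $d=3$ and $r=4$, accuracy $\epsilon$ requires a sieve of dimension at least of order $\epsilon^{-6/7}$. Dimension of order $\epsilon^{-3/4}$ suffices without the constraint.

### 2.2 Reduction to smoothing

**Lemma 1.** *Let $m>2$, and let $V$ be $\Pi_n$, or $\mathcal S_{n,q}$ with $q\ge m$. If $[g]_m\le M$ and $D^2g\succeq-\eta I$ on $\frac32\mathbb B$, where $\eta\ge0$, then some element of $\mathcal K(V)$ is within $O(\eta+Mn^{2-m})$ of $g$ on $\mathbb B$.*

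*Proof.* Unconstrained simultaneous approximation gives $p\in V$ with $\|p-g\|_{C^2(\mathbb B)}\lesssim Mn^{2-m}$ (Bagby et al., 2002; Schumaker, 1981). Add $C(\eta+Mn^{2-m})|z|^2$ to $p$. □

Taking $g=f$ and $m=r$ gives the upper bound in Theorem 2.

Suppose now that for every integer $m\ge4$ and every large $N$ we can find $g$ with
$$\max_{\mathbb B}|g-f|\lesssim N^{-r}\log N,\qquad D^2g\succeq-CN^{-r}I,\qquad [g]_m\lesssim N^{m-r}\log^mN, \tag{1}$$
the last two bounds holding on $\frac32\mathbb B$. With $N=n^{1-2/m}$, Lemma 1 gives the error $O(n^{-r+2r/m}\log^m n)$. So (1) implies Theorem 1(a).

For $r\le2$, convolution with an even nonnegative kernel of width $1/N$ gives (1). Nonnegative kernels are only second-order accurate, so larger $r$ needs a different method.

## 3 Smoothing convex functions of two variables

It is convenient to rescale so that the smoothing takes place at unit length.

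**Proposition 1.** *Let $2<r\le4$, let $m\ge4$ be an integer, and let $N\ge2$. Let $f\in C^\infty(\mathbb R^2)$ be strongly convex, with $[f]_r\le1$ and $\|D^2f\|\le N^2$. Then there is a $C^m$ function $g$ on the disc of radius $2N$ such that*
$$|g-f|\le C\log N,\qquad D^2g\succeq -CN^{-2}I,\qquad |D^mg|\le C\log^mN,$$
*where $C$ depends only on $r$ and $m$.*

The proof is in Appendix B.

To deduce (1), take $f\in\mathcal F_{r,2}$ and multiply it by a cutoff that equals 1 on $\frac32\mathbb B$ and is supported inside $2\mathbb B$. Add a large fixed multiple of a smooth convex radial function that vanishes on $\mathbb B$, is strongly convex outside $\frac32\mathbb B$, and has bounded derivatives of each order at least two. This extends $f|_{\mathbb B}$ to a convex function on $\mathbb R^2$ with bounded Hessian and bounded $[\,\cdot\,]_r$.

A slight mollification and the addition of $N^{-r}|z|^2$ make the extension smooth and strongly convex, at a cost of $O(N^{-r})$ on $\mathbb B$. Applying Proposition 1 to $cN^rf(z/N)$ and scaling back gives (1). This completes the proof of Theorem 1(a).

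The idea behind Proposition 1 is as follows. Where the Hessian is bounded, a nonnegative kernel is accurate enough. Elsewhere one eigenvalue is large, and a Legendre transform in that direction turns joint convexity into convexity in one variable for each value of a parameter. The next statement solves the resulting problem.

**Proposition 2.** *Let $2<r\le4$, let $m\ge4$ be an integer, and let $S\ge1$. There are constants $R$ and $C$ with the following property. Let $I$ be a compact interval and $I_R$ its $R$-neighborhood. Let $F(x,s)$ be convex in $x$ and satisfy $[F]_r\le1$ on $I_R\times[-4S,4S]$. Then there is $G\in C^m(I\times[-2S,2S])$, convex in $x$, such that*
$$|D^j(G-T_x)(x,s)|\le C\qquad(x\in I,\ |s|\le 2S,\ 0\le j\le m).$$
*Here $T_x$ is the Taylor polynomial of $F$ of degree $\lceil r\rceil-1$ at $(x,0)$, with its base point held fixed in the differentiation.*

The proof is in Appendix A. The essential point is that $C$ does not depend on the length of $I$.

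## 4 Obstructions

The examples below contain long segments along which $f$ is nearly affine. On such a segment, convexity turns a bound on $g-f$ into a bound on a derivative of $g$. The examples use this to force on $g$ a feature of width
$$w=\kappa/n,$$
where $\kappa$ is a small constant. Elements of $V$ cannot have such a feature.

**Lemma 2.** *Let $p$ be a univariate polynomial of degree at most $n$, or a $C^2$ piecewise polynomial of bounded degree with knots $n^{-1}\mathbb Z$. For $|x_0|\le\frac14$ and $j=0,1,2$,*
$$|p^{(j)}(x_0)|\lesssim n^{j+1}\int_{-1/2}^{1/2}\frac{|p(x)|\,dx}{(1+n|x-x_0|)^4}.$$

*Proof.* For piecewise polynomials, use equivalence of norms on a knot interval containing $x_0$. For polynomials of degree $O(n)$, the inequality without the weight is the classical interior Bernstein–Nikolskii inequality (DeVore and Lorentz, 1993). Apply it to $p(x)J(x-x_0)$, where $J(z)=(\sin(k\arcsin z)/(kz))^4$ and $k\in\{n,n+1\}$ is odd. The polynomial $J$ satisfies $J(0)=1$, $J'(0)=0$, $|J''(0)|\lesssim n^2$ and $|J(z)|\lesssim(1+n|z|)^{-4}$. □

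A lower bound in dimension $d$ also holds in higher dimensions, by restricting $g$ to a coordinate subspace. It is therefore enough to work in three and in two variables.

### 4.1 Three variables

Let $r>2$ and denote the variables by $(x_1,x_2,y)$. Put
$$\ell=\max\{w,w^{(r-2)/4}\},\qquad a=\kappa^2w^r/\ell,\qquad u=wx_2-yx_1 .$$
The surface $u=0$ is ruled by horizontal lines through the $y$-axis. Their direction turns through a right angle as $y$ passes from $-w$ to $w$.

Fix smooth functions $R$ and $\chi$. Let $R$ be supported in $[-1,1]$ with $R(0)=1$, and let $\chi$ be supported in $[-2,2]$ and equal to 1 on $[-1,1]$. Define
$$f_0=3y^2+\frac{u^2}{5-|x|^2},\qquad 
\psi=ax_1\Big[\chi\big(\tfrac{x_1}{\ell}\big)R\big(\tfrac yw\big)+\big(1-\chi\big(\tfrac{x_1}{\ell}\big)\big)R\big(\tfrac{x_2}{x_1}\big)\Big],$$
$$f=f_0+\psi+C_0\kappa a\sqrt{x_1^2+\ell^2}. \tag{2}$$
Far from the axis, $\psi$ prescribes the slopes along the rulings in a smooth way. Convexity carries these slopes back to the axis, where they are compressed into an interval of length $2w$.

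**Proposition 3.** *For suitable $C_0$ and sufficiently small $\kappa$, the function (2) is convex on $2\mathbb B$, has $\|f\|_r\lesssim1$, and is at distance $\gtrsim a$ from $\mathcal K(V)$.*

The proof is in Appendix C. Since $a$ is of order $n^{-r+\min\{1,(r-2)/4\}}$, this gives Theorem 1(b) for $d\ge3$.

### 4.2 Two variables

Let $r>4$. For a parameter $\gamma\ge1$ put $A=\gamma^2w^{r-4}$ and $B=\gamma w^{r-2}$.

The first example is a quartic polynomial plus a function of one variable. Take $\gamma=w^{-\min\{1,(r-4)/7\}}$ and
$$f=\sigma(x)+Bxy+\tfrac12A(x^2+w^2)y^2+y^4+A^2x^4,\qquad \sigma''=\frac{2w^r}{x^2+w^2}. \tag{3}$$

The second repeats the same feature periodically. For $r\ge13$ take $\ell=w^{1-6/r}$, $\gamma=1/(w\ell)$, $s(x)=\ell\sin(x/\ell)$, and
$$f=\sigma(x)+Bsy+\tfrac12A(s^2+w^2)y^2+\frac{y^4}{5-x^2}+C_0A^2x^2,\qquad \sigma''=\frac{C_0w^r}{s^2+w^2}. \tag{4}$$

In both examples $\sigma(0)=\sigma'(0)=0$. An accurate approximant must nearly reproduce $f_{xy}$ and $f_{yy}$ at the peaks of $\sigma''$ on the $x$-axis. Convexity then forces peaks of comparable height in $g_{xx}$. These peaks are necessarily wider than those of $\sigma''$, so $g$ bends too much along the axis.

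**Proposition 4.** *For suitable $C_0$ and sufficiently small $\kappa$, the functions (3) and (4) are convex on $2\mathbb B$, have $\|f\|_r\lesssim1$, and are at distance $\gtrsim\kappa^2\gamma w^r$ from $\mathcal K(V)$.*

The proof is in Appendix D. Example (3) gives Theorem 1(b) for $d=2$, and example (4) gives the lower bound in Theorem 2.

## 5 Discussion

In several variables, nonnegativity does not predict the behavior of other shape constraints. Nonnegative sieves always keep the approximation order of their linear space. Convex polynomial and spline sieves keep it, up to $n^\epsilon$, only in the range given by Theorem 1. For very smooth functions, even the exact cone of convex splines gains at most a factor $n^{6/r}$ in the worst case over adding a quadratic to an unconstrained approximant.

Several questions remain open. We do not know whether the factor $n^\epsilon$, or the assumption of convexity beyond $\mathbb B$, can be removed from the planar result. We have not determined the exact exponent in the range of Theorem 1(b). The lower bounds concern the uniform norm and the spaces of Section 2, and they do not cover meshes adapted to $f$.

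## A Proof of Proposition 2

**Smoothing in the parameter.** Let $i$ range over the integers in $I_R$, and let $\Delta^2$ be the central second difference in $i$. Write $F(i,\cdot)=Q_i+v_i$, where $Q_i$ is a Taylor polynomial of degree at most three and $\|v_i\|_{C^2[-4S,4S]}\lesssim1$. Put $J=[-3S,3S]$. We first find cubics $E_i$ with bounded coefficients such that
$$\Delta^2(Q+E)_i\ge0\quad\text{on }J\text{ for every interior index }i. \tag{5}$$

Let $\tau_i$ be finite nonnegative measures on $J$, equal to zero unless $i$ is interior. By the minimax theorem it suffices to find, for each such family, cubics $E_i$ with
$$\sum_i\langle\tau_i,\Delta^2(Q+E)_i\rangle\ge0$$
and with coefficients bounded independently of the family.

Put $\omega(s)=16S^2-s^2$. Let $y_i\in J$ be the barycenter of $\omega\tau_i$, or 0 if $\tau_i=0$. Let $H_i\phi$ be the cubic that matches $\phi$ at $\pm4S$ and matches $\phi$ and $\phi'$ at $y_i$. Define $\langle\tau_i',\phi\rangle=\langle\tau_i,H_i\phi\rangle$.

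The functional $\tau_i'$ agrees with $\tau_i$ on cubics. It is a nonnegative measure on $\{-4S,y_i,4S\}$, as the basis polynomials of the interpolation show:

- the one for $\phi'(y_i)$ is a multiple of $\omega(s)(s-y_i)$, whose integral is zero;
- the one for $\phi(y_i)$ is $\omega(s)/\omega(y_i)$ plus a multiple of $\omega(s)(s-y_i)$;
- those for $\phi(\pm4S)$ are positive multiples of $(s-y_i)^2(4S\pm s)$.

Since $y_i$ stays away from $\pm4S$, the operators $H_i$ are uniformly bounded on $C^2$, and
$$|v_i-H_iv_i|\le C_1\omega(s)(s-y_i)^2\quad\text{on }[-4S,4S].$$
Also $s^4-H_is^4=-\omega(s)(s-y_i)^2$. Put $\phi_i=v_i+C_1s^4$ and $E_i=H_i\phi_i$. Then $\phi_i-E_i$ is nonpositive and vanishes on the support of $\tau_i'$. Hence $\langle\Delta^2\tau_i',\phi_i-E_i\rangle\le0$.

The term $C_1s^4$ does not depend on $i$, so $\Delta^2(Q+\phi)_i\ge0$ by the convexity of $F$. Summation by parts now gives
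$$0\le\sum_i\langle\Delta^2\tau_i',Q_i+\phi_i\rangle\le\sum_i\langle\Delta^2\tau_i',Q_i+E_i\rangle=\sum_i\langle\tau_i,\Delta^2(Q+E)_i\rangle .$$
This proves (5).

**Smoothing in $x$.** Let $M$ be the centered cardinal B-spline of order $m+4$, and put
$$P(x,s)=\sum_i(Q_i+E_i)(s)\,M(x-i),\qquad u=P_{xx}.$$
By (5) and the differentiation formula for B-splines, $u\ge0$ for $s\in J$ and $x$ at distance more than $m+5$ from the ends of $I_R$.

There is a constant $c$ such that $\sum_ip(i)M(x-i)=p+cp''$ for all cubics $p$. Near a given $x_0$, the cubics $Q_i+E_i$ differ from $T(i,\cdot)$ by a bounded amount, where $T=T_{x_0}$. Therefore, with errors bounded locally in $C^m$,
$$u=\partial_x^2T+O(1),\qquad P-cu=T+O(1). \tag{6}$$
Since $\partial_x^2T$ is affine, the derivatives of $u$ of orders $2,\dots,m$ are bounded, say by $C_2$.

Fix a smooth function $\vartheta$ with $\vartheta(t)=0$ for $t\le1$ and $\vartheta(t)=t$ for $t\ge2$. For a constant $K$, set $G=P-cK\vartheta(u/K)$. Then
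$$G_{xx}=u-c\,\big(\vartheta'u_{xx}+\vartheta''u_x^2/K\big).$$
Where $u\le K$ this equals $u\ge0$.

Where $K\le u\le2K$, nonnegativity of $u$ at $x\pm\sqrt{2u/C_2}$ gives Glaeser's inequality $u_x^2\le2C_2u$. These points are available if $R$ is large in terms of $K$. So the bracket is bounded independently of $K$ wherever $u\ge K$. For large $K$ we get $G_{xx}\ge0$ everywhere.

Finally, $G-(P-cu)=c\,(u-K\vartheta(u/K))$ vanishes where $u\ge2K$. Where $u\le2K$ and $|s|\le2S$, the gradient of $u$ is bounded, because $u$ is nonnegative nearby and has bounded Hessian. Thus $G-(P-cu)$ is bounded in $C^m$, and (6) finishes the proof. □

## B Proof of Proposition 1

Put $A(z)=\|D^2f(z)\|$. Because $r\le4$, second differences of $D^2f$ with step $v$ are $O(|v|^{r-2})$. Since $D^2f(z-v)\succeq0$, this gives
$$D^2f(z+v)\preceq2D^2f(z)+C|v|^{r-2}I. \tag{7}$$
Consequently, if $A$ or a second directional derivative of $f$ has the value $a$ at some point, it lies between $a/3$ and $3a$ within distance $ca^{1/(r-2)}$ of that point.

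We choose constants $D\ge1$ large, then $A_0$ large, then $\delta$ small, all depending only on $r$ and $m$. Put
$$b(z)=D\log\max\{A(z),A_0\},$$
so that $0\le b\lesssim\log N$. Let $f^\circ$ be the convolution of $f$ with a fixed smooth compactly supported kernel that reproduces cubics. Then $|f^\circ-f|\lesssim1$, and $|D^jf^\circ|\lesssim1$ for $4\le j\le m$.

A *patch* is a pair $(\chi,g)$. Here $0\le\chi\le1$ and $\|\chi\|_{C^m}\lesssim1$, and $g$ is $C^m$ with $D^2g\succeq0$ near $\operatorname{supp}\chi$. We require:

- (P1) On $\operatorname{supp}\chi$, $g\le f+b+O(1)$ and $|D^j(g-f^\circ)|\lesssim1$ for $1\le j\le m$.
- (P2) On $\operatorname{supp}\chi\cap\operatorname{supp}(1-\chi)$, $g\le f+b-1$.

A patch *serves* a point $z\in\operatorname{supp}\chi$ if $g(z)\ge f(z)+b(z)$.

By interpolation, the derivative bounds in (P1) hold if, within distance 1 of $\operatorname{supp}\chi$, the function $g-f$ is constant up to $O(1)$ and $|D^jg|\lesssim1$ for $4\le j\le m$.

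### B.1 Points of small curvature

Let $\chi$ equal 1 near the set $\{A\le9A_0\}$ and be supported within distance 1 of it. Put $g=f*\phi_\delta+D\log A_0$, where $\phi_\delta$ is an even nonnegative mollifier of radius $\delta$.

By (7), $A\lesssim A_0$ within distance 3 of that set. Hence, within distance 2, we have $0\le f*\phi_\delta-f\le1$ for small $\delta$, and the derivatives of $g$ of orders $2,\dots,m$ are bounded. On $\operatorname{supp}(1-\chi)$ we have $b\ge D\log A_0+2$. So $(\chi,g)$ is a patch, and it serves every point with $A(z)\le A_0$.

### B.2 Points of large curvature

Suppose $A:=A(z_0)\ge A_0$. We construct a patch that serves the disc of radius $\delta$ about $z_0$.

**The region.** Choose orthonormal coordinates $(x,y)$ with $z_0=0$ and $f_{yy}(0)=A$. Subtracting an affine function from $f$ does not affect the problem, so assume $f_y(0)=0$. Define
$$F(x,s)=\min_y\,\big(f(x,y)-Asy\big),$$
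and let $Y(x,s)$ be the minimizer. The function $F$ is smooth and strongly convex in $x$. After subtracting an affine function of $x$ from $f$, there is $L>0$ with $F(0,0)=0$ and $F(\pm L,0)=A$. Convexity then gives
$$f\ge-A\ \text{ everywhere},\qquad f\ge A\ \text{ for }|x|\ge L.$$

Consider the vertical chords of the convex set $\{f\le2A\}$. For $|x|\le L$ the chord at $x$ contains $(x,Y(x,0))$. By (7), $f(0,y)\ge Ay^2/6$ for $|y|\le4$, so the chord at $x=0$ has length at most 7. Chord length is concave in $x$, so it is at most 14 for $|x|\le L$.

Thus $f(x,\cdot)$ rises by at least $A$ within distance 14 of its minimum. By (7),
$$f_{yy}(x,Y(x,0))\ge A/200\qquad(|x|\le L).$$

Put $\Gamma=3e^{17}$. Let $I$ be the largest subinterval of $[-L,L]$ containing 0 on which $A(x,Y(x,0))\le\Gamma A$. Define
$$Z=\{(x,Y(x,0)):x\in I\},\qquad \mathcal T=\{(x,y):x\in I,\ |y-Y(x,0)|\le14\},\qquad \rho=A^{1/(r-2)}.$$
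Within distance $c\rho$ of $Z$,
$$A/600\le f_{yy}\le\|D^2f\|\le3\Gamma A. \tag{8}$$
Since $f\le A$ on $Z$ and $f\ge-A$ everywhere, (8) gives $|\nabla f|\lesssim A$ on $Z$. So on the 2-neighborhood $\mathcal T_2$ of $\mathcal T$ we have $|f|+|\nabla f|\lesssim A$, and $|f_y|\le SA$ with $S=48\Gamma$.

**The Legendre transform.** We have $Y_x=-f_{xy}/f_{yy}$, $Y_s=A/f_{yy}$, and
$$F_{xx}=f_{xx}-f_{xy}^2/f_{yy},\qquad F_{xs}=Af_{xy}/f_{yy},\qquad F_{ss}=-A^2/f_{yy}, \tag{9}$$
with the right-hand sides evaluated at $(x,Y)$. The gradient of $Y$ is bounded as long as (8) holds. So for large $A_0$, the map $(x,s)\mapsto(x,Y)$ sends $I_{R+2}\times[-4S,4S]$ into a bounded neighborhood of $Z$, where (8) does hold.

In the variables $z/\rho$, the matrix $D^2f/A$ has bounded Hölder norm of order $r-2$ near $Z$. By (9), the same is true of $D^2F/A$ in the variables $(x,s)/\rho$. This says that $[F]_r\lesssim1$ on the rectangle, and that $|D^3F|\lesssim A/\rho$ if $r>3$.

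Proposition 2, applied to a constant multiple of $F$ with the interval $I_2$, gives a function $G$ that is convex in $x$ and satisfies
$$\|G-F\|_{C^2}\le C_1,\qquad |D^jG|\lesssim A\rho^{\,2-\min\{j,r\}}\quad(3\le j\le m). \tag{10}$$
The constant $C_1$ does not depend on $D$ or $A_0$. Take $D\ge2C_1$, and put
$$\tilde g(x,y)=\max_{|s|\le2S}\big(G(x,s)+Asy\big).$$
This function is jointly convex. On $\mathcal T_2$ the same formula with $F$ in place of $G$ gives $f$,  so $|\tilde g-f|\le D/2$ there.

For large $A_0$, (9) and (10) show that $-G_{ss}$ is comparable to $A$ and that the maximizer is within $O(1/A)$ of $f_y/A$. So the maximizer is interior, and $\tilde g$ is $C^m$ on $\mathcal T_2$.

By implicit differentiation, a derivative of $\tilde g/A$ of order $j\ge3$ is a sum of bounded multiples of products $\prod_iD^{j_i}(G/A)$, with $j_i\ge3$ and $\sum_i(j_i-2)=j-2$. By (10), each product is $O(\rho^{2-\min\{j,r\}})$. Hence $|D^j\tilde g|\lesssim1$ for $4\le j\le m$.

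**The patch.** Let $\chi$ equal 1 within distance $\frac12$ of $\mathcal T$ and be supported within distance 1 of it. Assuming $A_0\ge12D$, put
$$g=(1-12D/A)\,\tilde g+b(0)+3D.$$
This function is convex, and on $\mathcal T_2$
$$\big|\,g-f-\big(b(0)+3D-12Df/A\big)\big|\le D/2. \tag{11}$$
By (8), $b\ge b(0)-D\log600$ on $\mathcal T_2$. Together with (11), this gives (P1).

For $|z|\le\delta$ we have $12|f|\le A$ and $b\le b(0)+D\log3$. So these points are served.

To check (P2), take $z=(x,y)\in\operatorname{supp}\chi\setminus\mathcal T$. If $x\in I$, or if $x$ lies beyond an endpoint of $I$ equal to $\pm L$, then $f(z)\ge A$. In that case
$$g-f\le b(0)-8.5D\le b-1.$$
Otherwise $z$ is at bounded distance from a point where $\|D^2f\|=\Gamma A$. Then $A(z)\ge e^{17}A$ by (7), and
$$g-f\le b(0)+15.5D\le b-1 .$$

### B.3 Gluing

A family of $O(N^2)$ patches $(\chi_i,g_i)$ serves the whole disc of radius $2N$. With $\beta=5\log N$, put
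$$\Sigma=\sum_i\chi_i\,e^{\beta(g_i-f^\circ)},\qquad g=f^\circ+\beta^{-1}\log\Sigma .$$
Since every point is served, (P1) gives $b\le g-f\le b+O(1)$.

Fix $z$ and write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the terms with $\chi_i=1$ near $z$. By (P2), $\Sigma_1$ contains every patch that serves $z$. Thus at $z$, for $0\le j\le m$,
$$|D^j\Sigma_1|\lesssim\beta^j\Sigma_1,\qquad |D^j\Sigma_2|\lesssim\beta^jN^2e^{-\beta}\,\Sigma_1 .$$
It follows that $|D^mg|\lesssim\beta^{m-1}$.

Near $z$, the function $f^\circ+\beta^{-1}\log\Sigma_1$ is a log-sum-exp of convex functions, so it is convex. It differs from $g$ by $\beta^{-1}\log(1+\Sigma_2/\Sigma_1)$, whose Hessian at $z$ is $O(\beta N^{-3})$. Hence $D^2g\succeq-CN^{-2}I$. □

## C Proof of Proposition 3

In this appendix and the next, implied constants are independent of $\kappa$.

**Smoothness.** The derivatives of $f_0$ are bounded on $2\mathbb B$. Since $\ell\ge w$, derivatives of order $j\ge1$ of the other two terms of (2) are $O(a\ell w^{-j})=O(w^{r-j})$. Hence $\|f\|_r\lesssim1$.

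**Convexity.** Let dots denote derivatives in a direction $(\xi_1,\xi_2,\eta)$, and put $h=5-|x|^2$. Then $\ddot u=-2\xi_1\eta$, and
$$\ddot f_0=6\eta^2+\frac2h\Big(\dot u-\frac{u\dot h}{h}\Big)^2-\frac{4u\xi_1\eta}{h}+\frac{2u^2|\xi|^2}{h^2}.$$
The third term is at most $u^2|\xi|^2/h^2+4\eta^2$ in absolute value. Therefore
$$\ddot f_0\gtrsim(w\xi_2-y\xi_1)^2+u^2|\xi|^2+\eta^2. \tag{12}$$

Put $t=y/w$, $\theta=x_2/x_1$ and $X=|\xi_1|/\ell$. Then
$$t-\theta=-\frac{u}{wx_1},\qquad x_1\dot\theta=\frac{w\xi_2-y\xi_1}{w}-\frac{u\xi_1}{wx_1},\qquad \ddot\theta=-\frac{2\xi_1\dot\theta}{x_1}.$$
The choice of $\ell$ ensures $a\le\kappa^2w^2\ell^3$. We consider three regions.

- If $|x_1|\ge2\ell$, then $\ddot\psi=ax_1R''(\theta)\dot\theta^2$. By (12) this is $O(\kappa^2\ddot f_0)$.
- If $\ell\le|x_1|\le2\ell$, write $\psi=ax_1R(\theta)+ax_1\chi(x_1/\ell)\,(R(t)-R(\theta))$. Differentiation gives $|\ddot\psi|\lesssim a\ell(XW+W^2)$, with $W=|t-\theta|X+|\dot t|+|\dot\theta|$.
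- If $|x_1|\le\ell$, then $\psi=ax_1R(t)$, and the same bound holds with $W=|\dot t|$.

In the last two regions (12) gives $W^2\lesssim\ddot f_0/(w^2\ell^4)$, so $a\ell W^2\lesssim\kappa^2\ddot f_0$. Using $XW\le\kappa X^2+W^2/\kappa$, we obtain everywhere
$$|\ddot\psi|\lesssim\kappa\ddot f_0+\kappa a\ell^{-1}\xi_1^2\,\mathbf 1_{\{|x_1|\le2\ell\}} .$$
For small $\kappa$, the first term is absorbed by $\ddot f_0$. For $C_0$ large and independent of $\kappa$, the second is absorbed by the last term of (2). So $f$ is convex.

**Distance from the sieve.** Suppose that $g\in\mathcal K(V)$ and $|g-f|\le\kappa a$ on $\mathbb B$. Fix $|y|\le\frac12$ and put $v=(1,t)/\sqrt{1+t^2}$. For $|s|\le\frac12$,
$$g(sv,y)=3y^2+asv_1R(t)+O(\kappa a).$$
The left side is convex in $s$, so its derivative at $s=0$ is $av_1R(t)+O(\kappa a)$. Hence the function $p(y)=a^{-1}(g_{x_1}+t\,g_{x_2})(0,0,y)$ satisfies
$$|p(y)-R(y/w)|\lesssim\kappa\,(1+|y|/w).$$
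For small $\kappa$ this implies $|p(w)-2p(0)+p(-w)|\ge1$.

On the other hand, Lemma 2 applies to $p$ and gives $|p''|\lesssim n/w$ on $[-w,w]$. So the same second difference is $O(nw)=O(\kappa)$. This is a contradiction once $\kappa$ is small. □

## D Proof of Proposition 4

**Smoothness.** In both examples $|\sigma^{(j)}|\lesssim w^{r-j}$ for $j\ge2$, and $A,B\le1$. In (4) we also have $A=\ell^{r-2}$ and $B=w^3\ell^{r-1}$. Hence $\|f\|_r\lesssim1$.

**Convexity.** In (3), $f_{yy}>0$ and
$$\frac{f_{xy}^2}{f_{yy}}=\frac{(B+2Axy)^2}{A(x^2+w^2)+12y^2}\le\frac{2w^r}{x^2+w^2}+A^2x^2\le f_{xx},$$
where we used $B^2=Aw^r$.

In (4), put $a(x)=A(s^2+w^2)$. Then $a'^2\le4Aa$, $|a''|\lesssim A$ and $a\le2A\ell^2$. The second derivative of $Bsy+\frac12ay^2$ in the direction $(\xi,\eta)$ is at least
$$\Big(Bs''y+\tfrac12a''y^2-\frac{(Bs'+a'y)^2}{a}\Big)\xi^2\ \ge\ -C\Big(\frac{B^2}{a}+Ay^2\Big)\xi^2 .$$
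Here we used $B|y|/\ell\le Ay^2+B^2/(A\ell^2)$. The second derivative of $y^4/(5-x^2)$ is at least $cy^4\xi^2$, and $CAy^2\le cy^4+C'A^2$. Since $B^2/a=w^r/(s^2+w^2)$, the function is convex for large $C_0$.

**Forced peaks.** Call $x_0$ a *peak* if $x_0=0$ in (3), or if $x_0\in\pi\ell\mathbb Z\cap[-\frac14,\frac14]$ in (4). At $(x_0,0)$ we have $|f_{xy}|=B$ and $f_{yy}=Aw^2\ge B$.

Suppose that $g\in\mathcal K(V)$ and $|g-f|\le\epsilon$ on $\mathbb B$, where $\epsilon=c_0B/n^2=c_0\kappa^2\gamma w^r$. Since $f$ is a quartic in $y$, Lemma 2 applies to $(g-f)(x,\cdot)$. For $|x|\le\frac12$ it gives
$$|(g-f)_y(x,0)|\lesssim n\epsilon,\qquad |(g-f)_{yy}(x,0)|\lesssim n^2\epsilon .$$
Next apply Lemma 2 to $g_y(\cdot,0)$ minus the tangent line of $f_y(\cdot,0)$ at $x_0$. This bounds $|(g-f)_{xy}(x_0,0)|$ by $O(n^2\epsilon)$ in (3), and by $O(n^2\epsilon+B/(n\ell))$ in (4).

Thus, for small $c_0$ and large $n$, we have $|g_{xy}|\ge B/2$ and $g_{yy}\le2Aw^2$ at every peak. Put $p=g_{xx}(\cdot,0)\ge0$. Convexity of $g$ gives
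$$p(x_0)\ge\frac{B^2}{8Aw^2}=\frac{w^{r-2}}8. \tag{13}$$
It also gives, for $0<t\le\frac12$,
$$\int_{-t}^tp\ \lesssim\ t^{-1}\max_{|x|\le2t}|g(x,0)|. \tag{14}$$

**Example (3).** Put $\Lambda=\gamma w\le1$. The choice of $\gamma$ gives $A^2\Lambda^3\le w^{r-1}$, and we have $\epsilon\le w^{r-1}\Lambda$. Also $0\le f(x,0)\lesssim w^{r-1}|x|+A^2x^4$. By (14),
$$\int_{-t}^tp\lesssim w^{r-1}(t/\Lambda)^3\qquad(\Lambda/2\le t\le1/2).$$
Since $n\Lambda\ge1$ for large $n$, Lemma 2 and a dyadic summation give $p(0)\lesssim nw^{r-1}=\kappa w^{r-2}$. This contradicts (13) for small $\kappa$.

**Example (4).** We have $\int_{-1}^1\sigma''\lesssim w^{r-1}/\ell$ and $\epsilon\le w^{r-1}/\ell$. The inequality $A^2\le w^{r-1}/\ell$ is equivalent to $r-14+18/r\ge0$, which holds for $r\ge13$. So (14) gives $\int_{-1/2}^{1/2}p\lesssim w^{r-1}/\ell$.

There are $\gtrsim1/\ell$ peaks, spaced more than $1/n$ apart. Summing Lemma 2 over them and using (13), we find
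$$\frac{w^{r-2}}{\ell}\ \lesssim\ \sum_{x_0}p(x_0)\ \lesssim\ n\int_{-1/2}^{1/2}p\ \lesssim\ \kappa\,\frac{w^{r-2}}{\ell}.$$
This is again a contradiction for small $\kappa$. □
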